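\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\Str}{\operatorname{Str}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\erfi}{\operatorname{erfi}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ep}{\epsilon}
\newcommand{\lb}{\lambda_B}
\newcommand{\lf}{\lambda_F}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\begin{document}
\title{Virial expansion of the non-linear sigma model\\ from a single-site estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Ossipov's correspondence between the supersymmetric non-linear sigma model at large coupling $t$ and almost diagonal random matrices. We work in the unitary class, on a fixed finite lattice with arbitrary positive couplings. The two models differ only in their single-site measures, and Taylor's formula shows that the rescaled measures agree to first order in $t^{-1/2}$. Hence, at frequencies of order $t^{-1/2}$, the two virial expansions have the same leading term at every order. The lowest order formulas for the moments of the eigenfunctions ($q>1/2$) and for the two-level correlation function follow from one elementary integral and a $2\times2$ random matrix.
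\end{abstract}

\section{Introduction}

Efetov's supersymmetric non-linear $\sigma$-model \cite{Efetov}, which grew out of Wegner's replica field theory \cite{W79}, is the standard description of energy levels and eigenfunctions in disordered systems. On a lattice of $N$ sites, which may be thought of as metallic grains, its generating function is
\begin{equation}\label{Z}
Z(J)=\int\prod_m dQ_m\,\exp\Big(-\frac1t\sum_{m\ne l}U_{ml}\Str Q_mQ_l-\sum_m\Str J_mQ_m\Big).
\end{equation}
Here $Q_m^2=1$, the couplings $U_{ml}=U_{lm}$ are positive and the $J_m$ are sources.

Most results about this model concern small $t$ \cite{M00}. At large $t$ the grains are almost decoupled, like the sites of a random matrix with small off-diagonal entries. Such matrices can be studied through resonant pairs of levels \cite{L90,ME00}, and more systematically through a virial expansion in the number of interacting sites \cite{YK03,YO07,FOR09}.

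Ossipov \cite{O12} carried the virial expansion over to the model (\ref{Z}). He found that the moments of the eigenfunctions $I_q$ and the two-level correlation function $R_2(\omega)$ agree with the random matrix results in the lowest order, and that the leading terms of the two expansions agree at every order. His derivation has two separate parts. The lowest order formulas rest on the explicit two-supermatrix integration of \cite{FM94,Haake}, followed for $R_2$ by an asymptotic analysis of four-fold integrals of Bessel functions. The statement about all orders comes from a formal rescaling of the integrand, combined with the saddle-point approximation of \cite{YO07}.

In this paper we begin with the equivalence and reduce it to an estimate for one site. With the equivalence available, $R_2$ is the convolution of two Lorentzians, and the two-supermatrix integration is never needed. A rotation of the source removes it from $I_q$ as well. The rescaling and the limiting radial measure are Ossipov's, and the coordinates for the random matrices come from \cite{OK06,YO07}. The light cone on which the limit lives is also central in \cite{Z23}. What we add is the reduction to one site, the matching of the boundary terms and the error estimates.

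Throughout, the symmetry class is unitary and $N$ is fixed. The large scale approximation assumed in \cite{O12} consists in keeping the leading term of each virial order as $N\to\infty$. We prove that these leading terms coincide. We do not study the validity of that approximation.

Section~\ref{sec_virial} defines the models and states the result. Section~\ref{sec_site} contains the single-site estimate and the equivalence at all orders. Sections~\ref{sec_mom} and~\ref{sec_R2} treat $I_q$ and $R_2$. Appendix~\ref{appA} checks a change of coordinates. Appendix~\ref{appB} shows that the higher virial terms of $I_q$ have the order suggested by power counting, a point taken for granted in \cite{O12} and not used in the other arguments.

\section{Virial expansion of the two models}\label{sec_virial}

Put $\ep=t^{-1/2}$, $u_{ml}=2U_{ml}$ and $b_{ml}=\ep^2u_{ml}$. We write $Z_A$ for (\ref{Z}) restricted to a set of sites $A$.

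A $4\times4$ supermatrix free of Grassmann variables is called \emph{numerical}. It is written as $X_B\oplus X_F$, where the bosonic and fermionic blocks act on the retarded-advanced index, and $|X|$ is its operator norm. With Pauli matrices $\tau_i$, let
\[
k=1\oplus(-1),\qquad E_\pm=\begin{pmatrix}1&\mp1\\ \pm1&-1\end{pmatrix}\oplus0,\qquad
\Lambda=\tau_3\oplus\tau_3=\tfrac12(E_++E_-)+\Lambda_F .
\]
The convex cone $\cK=\{P\tau_3\oplus0:\ P=P^\dagger\ge0\}$ contains $E_\pm$, and
\begin{equation}\label{pos}
\Str XX'\ge0,\qquad \Str\Lambda X\ge|X|\qquad(X,X'\in\cK).
\end{equation}
A \emph{boost} is a conjugation by $e^{\vartheta\tau_1}\oplus1$. It preserves $\cK$ and multiplies $E_\pm$ by $e^{\pm2\vartheta}$. A numerical source $j$ is \emph{damped} if $\re\Str jX>0$ for all non-zero $X\in\cK$. This holds, for example, if its bosonic block is a combination of $E_+$ and $E_-$ with positive coefficients.

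\subsection{The $\sigma$-model}

In Efetov's coordinates $Q=TDT^{-1}$, where
\[
D=\begin{pmatrix}\lb&-\mu_B\\ \mu_B&-\lb\end{pmatrix}\oplus\begin{pmatrix}\lf&\mu_F\\ \mu_F&-\lf\end{pmatrix},\qquad
\mu_B=\sqrt{\lb^2-1},\quad\mu_F=\sqrt{1-\lf^2}.
\]
The matrix $T$ commutes with $\Lambda$. Its retarded block is $v(\rho)$ and its advanced block is $v(\sigma)\diag(e^{i\phi_B},e^{i\phi_F})$, with
\[
v(\rho)=\begin{pmatrix}1+\rho\rho^*/2&\rho\\ \rho^*&1+\rho^*\rho/2\end{pmatrix}.
\]
Let $[f](X)$ be the average of $f(TXT^{-1})$ over the phases, integrated over the Grassmann variables with the normalization $\int d\rho\,\rho\rho^*=\int d\sigma\,\sigma\sigma^*=1$.

We use three textbook properties of the measure \cite{Efetov,Haake}. First, including the anomalous (Efetov--Wegner) term,
\begin{equation}\label{polar}
\int dQ\,f(Q)=f(\Lambda)+\int_1^\infty d\lb\int_{-1}^1d\lf\,\frac{[f](D)}{(\lb-\lf)^2}.
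\end{equation}
Second, $dQ$ is invariant under conjugation by $T$ and by $\mathrm U(1,1)\times\mathrm U(2)$. Third, by supersymmetry, $Z_A=1$ if every $J_m$ is a positive multiple of $\Lambda$.

Matrix multiplication gives
\begin{equation}\label{str}
\Str\Lambda Q=2(\lb-\lf),\qquad
\Str k\Lambda Q=2(\lb+\lf)+2(\lb-\lf)(\rho\rho^*+\sigma\sigma^*).
\end{equation}
For $f=e^{-\Str JQ}$ with $J=\alpha\tau_3\oplus\beta\tau_3$ and $\re\alpha>0$, the integrand in (\ref{polar}) is therefore $(\alpha-\beta)^2e^{-2\alpha\lb+2\beta\lf}$. Hence
\begin{equation}\label{one}
Z_{\{m\}}(\alpha\tau_3\oplus\beta\tau_3)=e^{-2(\alpha-\beta)}\left(1+\frac{(\alpha-\beta)^2}{\alpha}\,\frac{1-e^{-4\beta}}{4\beta}\right).
\end{equation}
This special case of the formula of Andreev and Simons \cite{AS95} will replace the two-supermatrix integral in $I_q$.

The observables are $I_q=N^{-1}\sum_nI_q(n)$ and $R_2(\omega)$, defined as in \cite{O12} by
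\begin{gather}
I_q(n)=\lim_{\eta\to0}\frac{\eta^{q-1}}4\big\langle(\Str k\Lambda Q_n)^q\big\rangle_\eta,\label{Iq}\\
R_2(\omega)=\frac{\re G(0^+-i\pi\nu\omega/2)}{16N^2},\qquad
G(\eta)=\partial_\kappa^2Z(\eta\Lambda+\kappa k\Lambda)\big|_{\kappa=0}.\label{R2}
\end{gather}
Here $\langle\cdot\rangle_\eta$ is the integral with the weight (\ref{Z}) at $J_m=\eta\Lambda$, and $\nu$ is the density of states.

\subsection{Almost diagonal random matrices}

Let $H$ be Hermitian with independent centred Gaussian entries. The off-diagonal entries are complex with $\E|H_{ml}|^2=b_{ml}$. The diagonal entries have the density and characteristic function
\[
p(\xi)=\pi^{-1}e^{-\xi^2/\pi},\qquad \hat p(\zeta)=e^{-\pi\zeta^2/4},\qquad\int_0^\infty\hat p(\zeta)\,d\zeta=1 .
\]
After rescaling to unit diagonal variance, this is the identification $U_{ml}/t=\pi\E|H_{ml}|^2/4$ of \cite{O12}.

Take supervectors $\Psi_m=(\Psi_{m,R},\Psi_{m,A})$ and put $\bar\Psi=\Psi^\dagger\Lambda$. Local Green's functions are generated by
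\begin{equation}\label{ZH}
\E\int\prod_md\Psi_m\exp\Big(i\sum_{m,l}H_{ml}\bar\Psi_m\Psi_l-\sum_m\bar\Psi_mJ_m\Psi_m\Big).
\end{equation}
Averaging over $H_{ml}$ gives $\exp(-b_{ml}\bar\Psi_m\Psi_l\bar\Psi_l\Psi_m)$. So (\ref{ZH}) is exactly (\ref{Z}), with $Q=\Psi\bar\Psi$ and with the boost invariant measure $dQ=\hat p(\bar\Psi\Psi)\,d\Psi$. We use the symbols $Z_A$ and $G$ for both models. The counterpart of (\ref{polar}), checked in Appendix~\ref{appA}, is
\begin{multline}\label{polarH}
\int dQ\,f(Q)=f(0)+\int_0^\infty\frac{dr}r\,\hat p(r)\int d\rho\,\big(f(rP_R)+f(-rP_A)\big)\\
+\int_0^\infty\!\!\int_0^\infty\frac{dr\,dr'}{rr'}\,\hat p(r-r')\,[f](\hat D),\qquad
\hat D=\begin{pmatrix}r&-\sqrt{rr'}\\ \sqrt{rr'}&-r'\end{pmatrix}\oplus0 .
\end{multline}
Here $P_R$ and $P_A$ denote $v(\rho)\diag(1,0)v(\rho)^{-1}$ placed in the retarded or the advanced block, and $\int d\rho\,(P_R-P_A)=\Lambda$.

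To describe the eigenvectors, fix a site $n$ and a set $A\not\ni n$. Let $\xi_i$ be the eigenvalues of $H$ restricted to $A\cup\{n\}$, and let $w_i$ be the intensities of its normalized eigenvectors at $n$. Define
\begin{equation}\label{YH}
\hat Y_A(z)=\pi e^{z}\,\E\sum_i\delta(\xi_i)\,w_ie^{-z/w_i},\qquad
\hat y_B=\sum_{A\subset B}(-1)^{|B\setminus A|}\hat Y_A .
\end{equation}
For $q>1$, the integral $q(q-1)\int_0^\infty z^{q-2}e^{-z}\hat Y_A\,dz$ is $\Gamma(q+1)$ times the moment $\pi\E\sum_i\delta(\xi_i)w_i^q$. The function $\hat y_B$ is the virial term belonging to the cluster $B\cup\{n\}$.

\subsection{The expansion and the main result}

Write $S_A[X]=\sum_{m<l}u_{ml}\Str X_mX_l$, with $m,l\in A$, so that the interaction in $Z_A$ is $S_A[\ep Q]$. Put
\[
V_C=\sum_{A\subset C}(-1)^{|C\setminus A|}e^{-S_A}.
\]
This is the sum of those products of Mayer functions $e^{-u_{ml}\Str X_mX_l}-1$ which involve exactly the sites of $C$. In particular, $V_C$ vanishes if $X_m=0$ for some $m\in C$. The virial expansion is
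\begin{equation}\label{vir}
Z(\ep j)=\sum_CW_C(j)\prod_{m\notin C}Z_{\{m\}}(\ep j_m),\qquad
W_C(j)=\int V_C[\ep Q]\prod_{m\in C}e^{-\ep\Str j_mQ_m}\,dQ_m .
\end{equation}
The empty cluster gives the zeroth order, pairs give the first order, and so on.

\begin{theorem}
Fix $N$ and $U_{ml}>0$, and let $t\to\infty$.

\smallskip\noindent
{\rm(a)} For every cluster $C$ and all damped sources, $\ep^{-|C|}W_C(j)$ and its derivatives in $j$ converge, and the limits are the same in the two models. This remains true for the boundary values at real frequency, $j_m=(0^+-i\tilde\omega)\Lambda$ with $\tilde\omega\ne0$.

\smallskip\noindent
{\rm(b)} For $q>1/2$, the moments in the $\sigma$-model satisfy
\begin{equation}\label{Iqfinal}
I_q=\Gamma(q+1)\Big(1-\frac{\Gamma(q-1/2)}{\Gamma(q-1)}\frac1N\sum_{m\ne n}\sqrt{\frac{2U_{mn}}t}\Big)+O\big(t^{-\min(q,1)}\big).
\end{equation}
For every non-empty $B\not\ni n$, the cluster $B\cup\{n\}$ contributes
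\begin{equation}\label{IqB}
\ep^{|B|}\Big(q(q-1)\int_0^\infty z^{q-2}e^{-z}\,\bar y_B(z)\,dz+o(1)\Big)
\end{equation}
to $I_q(n)$, where $\bar y_B(z)=\lim\ep^{-|B|}\hat y_B(z)$ is the leading random matrix coefficient at fixed $z>0$.

\smallskip\noindent
{\rm(c)} In the $\sigma$-model, for fixed $\sqrt t\,\eta\ne0$ with $\re\eta\ge0$,
\begin{equation}\label{Gfinal}
G(\eta)=\frac{8N}\eta+32\sum_{m<l}\Phi\Big(\frac{\eta}{\sqrt{b_{ml}}}\Big)+o(1),\qquad\Phi(a)=\sqrt\pi\,a\,e^{a^2}\erfc a .
\end{equation}
Inserted in (\ref{R2}), the two displayed terms give
\begin{equation}\label{R2final}
R_2(\omega)=\frac{\delta(\omega)}{\nu N}+\frac2{N^2}\sum_{m<l}\sqrt\pi\,x_{ml}\,e^{-x_{ml}^2}\erfi x_{ml},\qquad x_{ml}=\frac{\pi\nu\omega\sqrt t}{\sqrt{8U_{ml}}}.
\end{equation}
\end{theorem}

In \cite{O12} the remainder in (\ref{Iqfinal}) is written as $O(t^{-1})$ for all $q>1/2$. We shall see that for $1/2<q<1$ it is exactly of order $t^{-q}$.

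\section{Strong coupling limit of a single site}\label{sec_site}

Let $\Omega$ be the convex set of numerical matrices with $X_B\oplus0\in\cK$ and $|X_F|\le1$. For a function $f$ of a supermatrix, holomorphic near $\Omega$, put
\[
\|f\|=\sup_{X\in\Omega}\ \max_{|\gamma|\le M}\ (1+|X|)^M|\partial^\gamma f(X)| .
\]
The derivatives act on both even and odd entries, and $M$ is a fixed large integer. The derivative in the direction $\Lambda$ is denoted by $\partial_\Lambda$.

\begin{lemma}
In either model, define
\[
\cL_\ep f=\frac1\ep\Big(\int dQ\,f(\ep Q)-f(0)\Big),\qquad
\cL f=\partial_\Lambda f(0)+2\int_0^\infty\frac{dx}{x^2}\,[f](xE_+).
\]
Then $\cL f=O(\|f\|)$ and $\cL_\ep f=\cL f+O(\ep\ln\ep^{-1})\|f\|$ for $\ep\le1/2$.
\end{lemma}

\begin{proof}
Let $\|f\|=1$ and $\varphi=[f]$. The Grassmann integration costs at most four derivatives and four powers of $|X|$. So $\varphi$ and the derivatives of $\varphi$ used below are bounded on $\Omega$ and decay like a high power of $|X|^{-1}$.

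The key observation is that \emph{$[\,\cdot\,]$ annihilates affine functions}. Indeed, the retarded block of $TXT^{-1}$ does not contain $\sigma$, the advanced block does not contain $\rho$, and the other two blocks have zero phase average. Since $T$ commutes with $\Lambda$, it follows that
\begin{equation}\label{vanish}
\varphi=0\quad\text{and}\quad\nabla\varphi=0\qquad\text{at }X=0\text{ and at }X=\ep\Lambda .
\end{equation}
In particular, the integral defining $\cL f$ is bounded.

\emph{The $\sigma$-model.} The anomalous term in (\ref{polar}) is $f(0)+\ep\,\partial_\Lambda f(0)+O(\ep^2)$. For $\lb\le2$ we have $|D-\Lambda|^2=O(\lb-\lf)$, so $\varphi(\ep D)=O(\ep^2(\lb-\lf))$ by (\ref{vanish}). This region contributes $O(\ep^2)$. With $x=\ep(\lb-1)$, the rest is
\[
\ep\int_{-1}^1d\lf\int_\ep^\infty dx\,\frac{\varphi(xE_++O(\ep))}{(x+\ep(1-\lf))^2}.
\]
By (\ref{vanish}), the integrand differs from $\varphi(xE_+)/x^2$ by $O(\ep/(x+x^2))$. Integrating this difference, and adding the interval $0<x<\ep$, proves the claim.

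\emph{The random matrices.} In the second term of (\ref{polarH}) the Grassmann integral is $\ep r\,\partial_\Lambda f(0)+O(\ep^2r^2)$. So this term equals $\ep\,\partial_\Lambda f(0)+O(\ep^2)$.

For the last term, note that $\varphi(\hat D)$ is smooth in $\sqrt r$ and $\sqrt{r'}$, and even in each of them because of the phase average. It vanishes if $r=0$ or $r'=0$, because $\rho$ or $\sigma$ is then absent. Hence $g(r,r')=\varphi(\hat D)/(rr')$ and its gradient are bounded and decay like a high power. After rescaling $r$ and $r'$ by $\ep$, the last term is
\[
\int_0^\infty\!\!\int_0^\infty\hat p\Big(\frac{r-r'}\ep\Big)g(r,r')\,dr\,dr'=2\ep\int_0^\infty g(x,x)\,dx+O(\ep^2),
\]
and $g(x,x)=\varphi(xE_+)/x^2$.
\end{proof}

\subsection{Equivalence at all orders}

For functions of several matrices, use the same norm in each variable. Consider sums of functions of the form
\[
f=(\text{polynomial})\times\exp\Big(-S_A[X]-\sum_{m\in C}\Str j_mX_m\Big),\qquad A\subset C,
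\]
with damped sources. By (\ref{pos}) they decay exponentially on $\Omega^C$ with all their derivatives, locally uniformly in $j$. Their partial integrals are holomorphic near $\Omega$ in the remaining variables. Applying the lemma to one variable at a time gives
\begin{equation}\label{many}
\cL_\ep^{\otimes C}f=\cL^{\otimes C}f+O(\ep\ln\ep^{-1})\|f\|,\qquad \cL^{\otimes C}f=O(\|f\|).
\end{equation}

Now $V_C$ vanishes whenever one of its arguments does, so each integration in $W_C$ is exactly $\ep\cL_\ep$. Therefore, in both models,
\begin{equation}\label{equiv}
\ep^{-|C|}W_C(j)\longrightarrow\cL^{\otimes C}\Big(V_C[X]\,e^{-\sum_{m\in C}\Str j_mX_m}\Big).
\end{equation}
Derivatives in $j$ only insert polynomials. The remaining factors in (\ref{vir}) satisfy $Z_{\{m\}}(\ep j_m)-1=O(\ep)$, also after differentiation, so they do not affect the leading term. This proves (a) for damped sources. The right-hand side of (\ref{equiv}) is the common field theory of \cite{O12}, completed by the boundary term $\partial_\Lambda$.

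\subsection{Real frequencies}

Let $\tilde\omega>0$ and fix $0<\theta<\pi/4$. For $\tilde\omega<0$, change the sign of $\theta$. Let the variables $\lb-1$, $r$, $r'$ and $x$ at all sites run along the ray $e^{i\theta}[0,\infty)$, and replace $\Omega$ by the $\delta$-neighbourhood of $e^{i\theta}\cK$. For small $\ep$ the proof of the lemma is unchanged. Indeed, $\mu_B=\lb+O(1)$, the modulus $|\lb-\lf|$ is comparable to $|\lb-1|+1-\lf$, and $\hat p$ has Gaussian decay and the same integral along the ray.

Since $\cos2\theta>0$, on the new set
\[
\re\Str XX'\ge-O(\delta)(1+|X|+|X'|).
\]
Take sources near the arc $\tilde\omega e^{-i\phi}\Lambda$, $0\le\phi\le\pi/2$. They satisfy $\re\Str jX\ge c|X|-O(1)$ with $c>0$ independent of $\delta$. So the integrands have finite norm for small $\delta$, and the rotated integrals are holomorphic in $j$ near the arc. Near $\phi=0$ they equal the original integrals by Cauchy's theorem. They therefore give the analytic continuation, and (\ref{equiv}) holds at $\phi=\pi/2$. This completes the proof of (a).

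\section{Moments of the eigenfunctions}\label{sec_mom}

We first recall how the limit $\eta\to0$ is taken at fixed $t$, following \cite{FM94}. Let $A$ consist of all sites other than $n$. Integration over these sites gives $Z_A(J)$ with $J_m=b_{mn}Q_n+\eta\Lambda$. By invariance we may put $Q_n=D$ in this factor, so (\ref{polar}) and (\ref{str}) give
\[
I_q(n)=\lim_{\eta\to0}\frac{\eta^{q-1}}4\Big(4^q+2^qq(q-1)\iint(\lb+\lf)^{q-2}e^{-2\eta(\lb-\lf)}Z_A(J)\,d\lb\,d\lf\Big).
\]
Set $z=2\eta\lb$. If $Z_A$ is replaced by $1$, the limit is $\Gamma(q+1)$. For $0<q<1$ this uses $4^q=-2^qq(q-1)\iint(\lb+\lf)^{q-2}$, which subtracts $1$ from the exponential.

Next rotate $D$ to $\Lambda$ by a boost and an element of $\mathrm U(2)$. The sources become $b_{mn}\Lambda+\eta D'$, where the bosonic block of $D'$ lies in $\cK$ and $\eta D'=\frac z2E_-+O(\eta)$. These sources are uniformly damped, and $Z_A=1$ when $\eta D'$ is removed. Thus $|Z_A-1|$ is at most $z$ times a polynomial in $z$. The region $\lb\le2$ contributes $O(\eta^q)$, and dominated convergence yields
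\begin{equation}\label{mellin}
I_q(n)=\Gamma(q+1)+q(q-1)\int_0^\infty z^{q-2}e^{-z}\big(Y_A(z)-1\big)dz,
\end{equation}
where $Y_A(z)=Z_A\big(b_{mn}\Lambda+\frac z2E_-\big)$.

Define $Y_A$ in this way for every $A\not\ni n$, and define $y_B$ by the alternating sum in (\ref{YH}). Sites which are not coupled to $n$ integrate to $1$. So the cluster $B\cup\{n\}$ contributes $y_B$ in place of $Y_A-1$ in (\ref{mellin}), and non-empty clusters without $n$ contribute nothing.

\subsection{The first order}

Let $B=\{m\}$ and $b=b_{mn}$. The bosonic block of the source is $\frac b2E_++\frac{b+z}2E_-$, and a boost makes the two coefficients equal. Hence $1+y_B(z)$ is given by (\ref{one}) with
\[
\alpha=\sqrt{b(b+z)},\qquad\beta=b .
\]
The difference $d=\alpha-\beta$ satisfies $0\le d\le\sqrt{bz}$, $d=\sqrt{bz}+O(b)$ and $d^2/\alpha=d+O(b)$. Consequently
\begin{equation}\label{ypair}
y_B(z)=O(\sqrt{bz}),\qquad y_B(z)=-\sqrt{bz}+O\big(b(1+z)\big).
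\end{equation}
In (\ref{mellin}) the term $-\sqrt{bz}$ gives
\[
-\sqrt b\,q(q-1)\Gamma(q-\tfrac12)=-\sqrt b\,\Gamma(q+1)\frac{\Gamma(q-\frac12)}{\Gamma(q-1)},
\]
which is the term displayed in (\ref{Iqfinal}). For the remainder, use the first bound of (\ref{ypair}) when $z<b$ and the second when $z>b$. The result is $O(b^{\min(q,1)})$. At $q=1$ the prefactor vanishes.

For $1/2<q<1$, substitute $z=bx$. By the same bounds and dominated convergence, the remainder divided by $b^q$ tends to
\[
q(q-1)\int_0^\infty x^{q-2}\Big(\sqrt x-\frac x{\sqrt{1+x}}\Big)dx<0 .
\]
So the exponent cannot be improved.

\subsection{Higher orders}

Setting $X_m=0$ removes the site $m$. The alternating sum defining $y_B$ is therefore
\begin{equation}\label{F}
y_B(z)=\ep^{|B|}F_\ep(j),\qquad F_\ep(j)=\cL_\ep^{\otimes B}\Big(e^{-S_B[X]-\sum_{m\in B}\Str j_mX_m}\Big),
\end{equation}
with $\ep j_m=b_{mn}\Lambda+\frac z2E_-$. For any $s>0$, a boost brings these sources to the form
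\begin{equation}\label{js}
j_m=\frac{su_{mn}}2E_++\frac{z+\ep^2u_{mn}}{2s}E_-+\ep u_{mn}\Lambda_F .
\end{equation}
With $s=1$ they tend to the damped sources $\bar j_m=\frac12(u_{mn}E_++zE_-)$. By (\ref{many}), $\ep^{-|B|}y_B(z)\to F_0(\bar j)$, where $F_0$ is defined with $\cL$ in place of $\cL_\ep$.

The random matrices lead to the same sources. Let $H_A$ be the restriction of $H$ to $A$, and put $h=(H_{mn})_{m\in A}$ and $\Sigma=h^\dagger H_A^{-1}h$. A zero eigenvalue occurs in (\ref{YH}) when $H_{nn}=\Sigma$. Its eigenvector is proportional to $(1,-H_A^{-1}h)$, and $\partial\xi_i/\partial H_{nn}=w_i$. Integration over $H_{nn}$ gives
\[
\hat Y_A(z)=\pi\,\E\,p(\Sigma)e^{-z|H_A^{-1}h|^2}
=\frac12\int_{-\infty}^\infty d\zeta\,\hat p(\zeta)\,\E\,e^{-i\zeta\Sigma-z|H_A^{-1}h|^2}.
\]
On the other hand, fix $\Psi_n\bar\Psi_n=\hat D$ in (\ref{ZH}). Gaussian integration over the sites of $A$ gives
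\[
Z_A(b_{mn}\hat D+\eta\Lambda)=\E\exp\big(-r\,h^\dagger(\eta-iH_A)^{-1}h-r'h^\dagger(\eta+iH_A)^{-1}h\big).
\]
As $\eta\to0$ with $r-r'=\zeta$ and $\eta(r+r')=z$, this tends to the expectation under the $\zeta$-integral. To identify the limiting sources, write
\[
\hat D=\frac a2E_++\frac{\zeta^2}{8a}E_-+\frac\zeta2(1\oplus0),\qquad a=\frac12\big(\sqrt r+\sqrt{r'}\big)^2,
\]
and apply the boost $E_\pm\mapsto(\ep a)^{\mp1}E_\pm$. Since $\eta a\to z$, the sources tend to $\ep(\bar j_m+O(\sqrt\ep))$ for $|\zeta|\le\ep^{-1/2}$. Larger $\zeta$ contribute $O(e^{-c/\ep})$, because the expectation has modulus at most $1$. Taking the alternating sum and using (\ref{many}) for the random matrices, we obtain $\ep^{-|B|}\hat y_B(z)\to F_0(\bar j)$. The two models thus have the same coefficient $\bar y_B(z)$.

It remains to pass to the limit under the integral (\ref{mellin}). For $z\ge1$, (\ref{many}) bounds $\ep^{-|B|}y_B(z)$ by a polynomial in $z$. For $z\le1$, Appendix~\ref{appB} gives
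\begin{equation}\label{smallz}
\ep^{-|B|}y_B(z)=O\big(\sqrt z\,\ln(2/z)\big),
\end{equation}
uniformly in $\ep$. Dominated convergence proves (\ref{IqB}) for $q>1/2$. In particular, the finitely many clusters with $|B|\ge2$ contribute $O(t^{-1})$. This completes the proof of (b).

\section{Two-level correlation function}\label{sec_R2}

Each derivative in $\kappa$ in (\ref{R2}) is $\ep^{-1}$ times a derivative in $j$. By (a), a non-empty cluster $C$ contributes $O(\ep^{|C|-2})$ to $G$. Only the empty cluster and the pairs survive in (\ref{Gfinal}).

\subsection{The zeroth order}

Put $\alpha=\eta+\kappa$ and $\beta=\eta-\kappa$ in (\ref{one}). At $\kappa=0$ the first derivative is $-4$, and the second is $16+2(1-e^{-4\eta})/\eta^2=8/\eta+O(\eta)$. Hence the empty cluster gives
\begin{equation}\label{G0}
\frac{8N}\eta+16N(N-1)+O(\eta).
\end{equation}

\subsection{The first order}

By (a), the limiting contribution of a pair can be computed from a $2\times2$ random matrix. This is the resonant pair of \cite{L90,ME00}. By analyticity it suffices to take $\eta>0$. The Gaussian integral (\ref{ZH}) equals
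\[
\E\prod_i\frac{(\eta-\kappa)^2+\xi_i^2}{(\eta+\kappa)^2+\xi_i^2}.
\]
The logarithm of the product is odd in $\kappa$, so
\[
G=\E\,\big(\Tr L(H)\big)^2,\qquad L(\xi)=\frac{4\eta}{\eta^2+\xi^2}.
\]
We need the change of $G$ when the off-diagonal entry $h$, with $\E|h|^2=b$, is switched on. Write the diagonal entries as $\xi\pm\Delta$. The variables $\xi$ and $\Delta$ are independent Gaussians, with joint density $2/\pi^2$ at the origin. The eigenvalues are $\xi\pm s$, where $s^2=\Delta^2+|h|^2$.

The squares $L(\xi\pm s)^2$ do not contribute. If $p_0$ is the density of $\xi$, their sum has the $\xi$-average $\int L(x)^2\big(p_0(x-s)+p_0(x+s)\big)dx$. The bracket has a bounded derivative with respect to $s^2$, and $\int L^2=O(1/\eta)$. So the change is $O(b/\eta)=O(\ep)$.

In the cross term, rescale all energies by $\ep$. By dominated convergence the joint density may be replaced by $2/\pi^2$, and the convolution of two Lorentzians gives
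\[
\frac4{\pi^2}\iint L(\xi+s)L(\xi-s)\,d\xi\,d\Delta=\frac4{\pi^2}\int\frac{8\pi\eta\,d\Delta}{\eta^2+\Delta^2+|h|^2}=\frac{32\,\eta}{\sqrt{\eta^2+|h|^2}} .
\]
The variable $|h|^2/b$ has the standard exponential distribution, and
\[
\int_0^\infty\frac{a\,e^{-x}\,dx}{\sqrt{a^2+x}}=\Phi(a).
\]
The pair therefore contributes $32\big(\Phi(\eta/\sqrt b)-1\big)$. The constants $-32$ cancel $16N(N-1)$ in (\ref{G0}), which proves (\ref{Gfinal}).

Finally, $\re\Phi(-ix)=\sqrt\pi\,x\,e^{-x^2}\erfi x$ for real $x$, and $\re\eta^{-1}=2\delta(\omega)/\nu$ at $\eta=0^+-i\pi\nu\omega/2$. This gives (\ref{R2final}) and completes the proof of the theorem.

\section{Conclusions}

In both models, integration over one site has the form $f(0)+t^{-1/2}\cL f+\dots$, with the same functional $\cL$. The Mayer functions remove the term $f(0)$ at every site of a cluster. This accounts both for the order of each virial term and for the equality of the leading coefficients.

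The compact variable $\lf$ of the $\sigma$-model and the diagonal disorder of the random matrices enter the limit only through the factor $2$ in $\cL$. The anomalous term of the $\sigma$-model matches the purely retarded and purely advanced terms of the random matrices. Formulas (\ref{Iqfinal}) and (\ref{R2final}) are the expressions that are summed over pairs of sites in \cite{O12} to study the critical power-law model.

\appendix
\section{Polar coordinates for a supervector}\label{appA}

Let $\Psi_R=(\psi,\chi)^T$. After averaging over the phase, and up to terms linear in $\chi$ or $\chi^*$, a decaying function has the form $g=g_0(|\psi|^2)+g_1(|\psi|^2)\chi^*\chi$. Its flat integral, normalized so that $e^{-\Psi_R^\dagger\Psi_R}$ integrates to $1$, is $-\int_0^\infty g_1(r)\,dr$.

Substitute $\Psi_R=\sqrt r\,e^{i\phi}v(\rho)(1,0)^T$ and $\Psi_R^\dagger=\sqrt r\,e^{-i\phi}(1,0)v(\rho)^{-1}$. Then $|\psi|^2=r(1+\rho\rho^*)$ and $\chi^*\chi=-r\rho\rho^*$, so $\int d\rho\,g=r(g_0'-g_1)$. Therefore
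\[
\int d\Psi_R\,g=g(0)+\int_0^\infty\frac{dr}r\int_0^{2\pi}\frac{d\phi}{2\pi}\int d\rho\,g .
\]
Applying this to $\Psi_R$ and $\Psi_A$, with $\bar\Psi\Psi=r-r'$, gives (\ref{polarH}). The identity $\int d\rho\,(P_R-P_A)=\Lambda$ follows from
\[
v(\rho)\diag(1,0)v(\rho)^{-1}=\begin{pmatrix}1+\rho\rho^*&-\rho\\ \rho^*&\rho\rho^*\end{pmatrix}.
\]

\section{Higher virial terms at small $z$}\label{appB}

We prove (\ref{smallz}). Let $F_\ep$ be the function (\ref{F}) for the $\sigma$-model, and let $a=(a_m)$ range over a compact set of damped sources. We claim that, for a sufficiently large integer $K$, every $K$th derivative in the sources satisfies
\begin{equation}\label{high}
\partial^KF_\ep(sa)=O(s^{1-K}),\qquad0<s\le1,
\end{equation}
uniformly in $\ep$.

This is enough. All derivatives are bounded at $s=1$, so repeated integration along the ray gives $\partial F_\ep(sa)=O(\ln(2/s))$. With $s=\max(\sqrt z,\ep)$, the sources (\ref{js}) are of the form $sa$. Differentiating (\ref{F}) in $z$ at fixed $s$ gives $\ep^{-|B|}y_B'(z)=O(z^{-1/2}\ln(2/z))$. Since $y_B(0)=0$, we obtain (\ref{smallz}).

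To prove (\ref{high}) we use a crude bound. Let $\delta\le1\le R$. Suppose that the sources have size $O(R)$, have bounded fermionic blocks, and satisfy $\re\Str j_lX\ge c\delta|X|$ on $\cK$. Multiply the integrand of (\ref{F}) by at most $K$ linear forms with coefficients $O(\delta R)$. Because $(\delta|X|)^Ke^{-c\delta|X|/2}$ is bounded, the product has norm
\begin{equation}\label{crude}
O\big(\delta^{-M_0}R^{M_0+K}\big),\qquad\text{with $M_0$ independent of $K$}.
\end{equation}
We take $M_0$ large enough to cover also the fixed number of extra derivatives and Grassmann expansions below.

The derivative $s^K\partial^K$ inserts a monomial of degree $K$ in the entries of the matrices $sX_l$. It has degree $d\ge K/|B|$ at some site $m$. Choose $K$ so that $d\ge M_0+2$, and integrate over this site last, using the variable $x=\ep(\lb-1)$ of the lemma.

By the proof of the lemma, the boundary terms and the region $x\le1$ are controlled by a fixed number of derivatives at bounded $X_m$. By (\ref{crude}) with $\delta=s$ and $R=1$, they contribute $O(s^{d-M_0})=O(s)$.

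For $x\ge1$, write $X_m=\ep TDT^{-1}$. Conjugate all the other variables by $T^{-1}$, and then by the boost which divides $E_+$ by $\ep(\lb+\mu_B)$, a number comparable to $x$. The coupling to the site $m$ now gives each site $l$ a damping of at least $\frac12u_{lm}\Str E_+X_l$. The sources $sa_l$ and the inserted linear forms acquire size $O(sx)$. Since $\re\Str a_lX\ge c\Str\Lambda X$ on $\cK$, the numerical part of the transformed source $sa_l$ gives a damping of at least $c'sx\Str E_-X_l$.

Thus (\ref{crude}) applies to the other sites with $\delta=\min(1,sx)$ and $R=\max(1,sx)$. The site $m$ itself supplies $O((sx)^dR^4e^{-csx})$. The region $x\ge1$ therefore contributes at most a constant times
\[
\int_1^\infty\frac{dx}{x^2}\,(sx)^{d-M_0}e^{-csx/2}=O(s),
\]
which proves (\ref{high}).

\begin{thebibliography}{99}
\bibitem{Efetov} K.~B. Efetov, \emph{Supersymmetry in Disorder and Chaos}, Cambridge University Press (1997).
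\bibitem{W79} F. Wegner, Z. Phys. B \textbf{35}, 207 (1979).
\bibitem{M00} A.~D. Mirlin, Phys. Rep. \textbf{326}, 259 (2000).
\bibitem{L90} L.~S. Levitov, Phys. Rev. Lett. \textbf{64}, 547 (1990).
\bibitem{ME00} A.~D. Mirlin and F. Evers, Phys. Rev. B \textbf{62}, 7920 (2000).
\bibitem{YK03} O. Yevtushenko and V.~E. Kravtsov, \emph{Virial expansion for almost diagonal random matrices}, arXiv:cond-mat/0301395.
\bibitem{YO07} O. Yevtushenko and A. Ossipov, \emph{Supersymmetry approach to almost diagonal random matrices}, arXiv:cond-mat/0701444.
\bibitem{FOR09} Y.~V. Fyodorov, A. Ossipov and A. Rodriguez, \emph{Anderson localization transition and eigenfunction multifractality in ensemble of ultrametric random matrices}, arXiv:0909.4704.
\bibitem{O12} A. Ossipov, \emph{Virial expansion of the non-linear sigma model in the strong coupling limit}, arXiv:1206.0216.
\bibitem{FM94} Y.~V. Fyodorov and A.~D. Mirlin, Int. J. Mod. Phys. B \textbf{8}, 3795 (1994).
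\bibitem{Haake} F. Haake, \emph{Quantum Signatures of Chaos}, 2nd edition, Springer (2001).
\bibitem{OK06} A. Ossipov and V.~E. Kravtsov, Phys. Rev. B \textbf{73}, 033105 (2006).
\bibitem{Z23} M.~R. Zirnbauer, \emph{Wegner model in high dimension: U(1) symmetry breaking and a non-standard phase of disordered electronic matter, I. One-replica theory}, arXiv:2309.17323.
\bibitem{AS95} A.~V. Andreev and B.~D. Simons, Phys. Rev. Lett. \textbf{75}, 2304 (1995).
\end{thebibliography}
\end{document}
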